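# LOWER BOUNDS FOR RECOGNIZING CONSTRAINED MINIMA WHEN THE SECOND ORDER CONDITIONS ARE INCONCLUSIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic objective and $p$ quadratic equality constraints in $n$ variables, with rational data of total length $L$. Suppose that the constraint gradients are independent at a given point and that the second order necessary conditions hold there. Let $\kappa$ be the nullity of the Hessian of the Lagrangian on the tangent space, so that the sufficient conditions cover exactly the case $\kappa=0$. We show that for every fixed $\kappa\ge2$, deciding local minimality is coNP-hard, and is co-W[SAT]-hard with parameter $p$. Under the exponential time hypothesis it requires time $L^{\Omega(p)}$. Under the strong exponential time hypothesis it requires time $n^{(1-1/\kappa)p-O(1)}$, up to any fixed power of $L$. For $\kappa=1$, polynomially many exact arithmetic operations and comparisons suffice, and the problem is polynomial time equivalent to testing the sign of an integer given by a straight-line program.

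**1. Introduction.** The second order conditions of McCormick [10] consist of a necessary test and a sufficient test for a local minimum. This paper asks how much of the gap between them can be closed by any efficient test. The obstruction already appears with equality constraints.

PROBLEM L. Minimize $f(x)$, $x\in\mathbb R^n$, subject to $h_j(x)=0$, $j=1,\dots,p$.

Call a feasible point $x^*$ *regular* if the vectors $\nabla h_j(x^*)$ are linearly independent, and let $T$ be their orthogonal complement.

THEOREM 1 (Second order conditions) [10, Theorems 4–6]. *Let $f,h_1,\dots,h_p$ be twice continuously differentiable and let $x^*$ be regular. If $x^*$ is a local minimum, then there are multipliers $w_j^*$ such that $\mathcal L=f+\sum w_j^*h_j$ satisfies*

$$\nabla\mathcal L(x^*)=0,\qquad \eta^T\nabla^2\mathcal L(x^*)\eta\ge0\quad\text{for all }\eta\in T.\tag{1}$$

*If* (1) *holds, with strict inequality for $\eta\ne0$, then $x^*$ is a strict local minimum.*

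When (1) holds, the vectors $\eta\in T$ giving equality form a subspace. We call its dimension $\kappa$ the *nullity* of $x^*$. Theorem 1 settles the case $\kappa=0$. The borderline parameter value in [10, Example 2] gives $\kappa=1$ when the constraint is read as an equation. The next two examples show two different ways in which a positive nullity causes difficulty.

*Example 1.* For $n\ge2$, minimize $cx_n^2$ subject to $x_{j+1}=x_j^2$, $j=1,\dots,n-1$. The origin has nullity one. Derivatives of order less than $2^n$ along feasible arcs do not reveal the sign of $c$.

*Example 2.* For $k\ge2$, minimize $a_k^2-cb_k^2$ subject to
$$a_{j+1}=a_j^2-2b_j^2,\qquad b_{j+1}=b_j^2,\qquad j=1,\dots,k-1.$$
The origin has nullity two. For small $c>0$, the directions of descent lie in exponentially many narrow sectors.

We shall see that the first difficulty can be overcome in exact arithmetic, while the second can conceal an exhaustive search. The precise question is the following.

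PROBLEM R($\kappa$). The input consists of rational polynomials $f,h_1,\dots,h_p$ of degree at most two and a rational regular point $x^*$ satisfying (1) with nullity $\kappa$. Decide whether $x^*$ is a local minimum of Problem L.

The binary length of the input is denoted by $L$.

Murty and Kabadi [11] proved that recognizing a local minimum is coNP-hard for quadratic programs with linear inequalities and for quartic polynomials. When their quartics are written in the form of Problem L, both the nullity and the number of constraints grow in proportion to the dimension. Tractable cases include unconstrained cubics [1] and the search for local nonglobal minima under one quadratic constraint [18].

For a fixed number of quadratic equations, Barvinok [4] gave a polynomial time feasibility test in the homogeneous case. Grigoriev and Pasechnik [8] proved that the real solvability of any $p$ rational quadratic equations can be decided in time $L^{O(p)}$. Parameterized hardness is known for quadratic forms on polyhedral cones when the parameter is the number of *variables*; see [5, Appendix E] and the references there. We know of no earlier result that excludes a running time $g(p)L^{O(1)}$ for $p$ quadratic constraints, even with unrestricted nullity.

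In §2 Boolean formulas are converted into matrix products. In §3 these products are encoded in a quadratic objective on a fixed feasible set with few constraints. The lower bounds for $\kappa\ge2$ follow in §4, which also shows that the exponent $O(p)$ of [8] is optimal under the exponential time hypothesis. Nullity one is treated in §5, and the examples are completed in §6. All the results concern exact decisions, not approximation.

**2. Formulas and matrix products.** Let $d\ge2$. A *formula* $\Phi$ in variables $\xi_1,\dots,\xi_K\in\{1,\dots,d\}$ is built with "and" and "or" from atoms "$\xi_i\in I$", where $I\subseteq\{1,\dots,d\}$. Let $\sigma$ be the number of occurrences of atoms.

A *product of length $S$* for a polynomial $P$ is an identity
$$P(\xi)=M_S\cdots M_1,\qquad M_s=M_s^0+\xi_{i(s)}M_s^1,\tag{2}$$
where $M_s^0,M_s^1$ are rational rectangular matrices, $M_1$ is a column and $M_S$ is a row. Its *width* is the largest number of rows in a factor. Converting formulas into such products is a standard technique going back to Valiant [17]. We need three rules.

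(i) A polynomial $\sum_{i=0}^d\gamma_i\xi^i$ in one variable has a product of length $d$ and width 2:
$$M_1=\begin{pmatrix}\gamma_d\xi+\gamma_{d-1}\\1\end{pmatrix},\qquad M_s=\begin{pmatrix}\xi&\gamma_{d-s}\\0&1\end{pmatrix}\ (1<s<d),\qquad M_d=(\xi\ \ \gamma_0).$$

(ii) Concatenating products for $P$ and $P'$ gives a product for $PP'$.

(iii) There is a product for $P+P'$ whose length is the sum of the two lengths and whose width exceeds the larger width by at most one. First compute $(P,1)^T$ by carrying an extra coordinate 1 through the factors of $P$. Then carry $P$ through the factors of $P'$, and add it in the last factor.

If $\mu\ge1$ bounds all the numbers $\|M_s^0\|+(d+1)\|M_s^1\|$, then telescoping shows that $S\mu^S$ is a Lipschitz constant for $P$ on $[0,d+1]^K$ in the maximum norm. An integer Lipschitz constant can therefore be computed from (2) in polynomial time.

Put $\pi(\xi)=(\xi-1)\cdots(\xi-d)$. If $c$ is a member of $\{1,\dots,d\}$ nearest to the real number $\xi$, then
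$$|\pi(\xi)|\ge2^{1-d}|\xi-c|.\tag{3}$$

LEMMA 1 (Test polynomial). *In time polynomial in $\sigma,K,d$ one can compute a rational $\delta\in(0,\frac18]$ and a product of length $S=2(\sigma+K)d$ and width at most $\sigma+K+1$ for a polynomial $V\ge0$ with the following properties.*

(a) *If $\Phi$ is unsatisfiable, then $V\ge1$ on $\mathbb R^K$.*

(b) *If $c$ satisfies $\Phi$ and $\max_i|\xi_i-c_i|\le\delta$, then $V(\xi)\le\frac18$.*

*Proof.* Replace each atom by the polynomial of degree less than $d$ that equals 0 where the atom is true and 1 where it is false. Replace "and" by addition and "or" by multiplication. The resulting polynomial $\Psi$ takes nonnegative integer values on $\{1,\dots,d\}^K$ and vanishes there exactly at the satisfying points. By (i)–(iii) it has a product of length $\sigma d$ and width at most $\sigma+1$.

Compute a Lipschitz constant $C\ge1$ for $\Psi$ on $[0,d+1]^K$, and set
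$$V=(2\Psi)^2+\sum_{i=1}^K\big(2^dC\,\pi(\xi_i)\big)^2.$$
The same rules give the stated length and width.

Suppose that $V(\xi)<1$. By (3) there is $c\in\{1,\dots,d\}^K$ with $|\xi_i-c_i|<1/(2C)$ for all $i$. Hence $|\Psi(c)-\Psi(\xi)|<\frac12$. Since also $|\Psi(\xi)|<\frac12$, the integer $\Psi(c)$ is zero. This proves (a).

For (b), note that $V(c)=0$ at a satisfying point. Compute a Lipschitz constant $C'\ge1$ for $V$ on the same box and take $\delta=1/(8C')$. ∎

The next lemma is the familiar symbolic coding of an expanding map. It stores several digits in one real number.

LEMMA 2 (Prescribed digits). *Let $\Lambda=2^d(d+1)/\delta$. For any $c_1,\dots,c_k\in\{1,\dots,d\}$ there are real numbers $\xi_1,\dots,\xi_k$ with $|\xi_j-c_j|\le\delta$ for all $j$ and $\xi_{j+1}=\Lambda\pi(\xi_j)$ for $j<k$.*

*Proof.* The values $\Lambda\pi(c_j\pm\delta)$ have opposite signs, and by (3) their absolute values exceed $d+1$. Thus the image of $[c_j-\delta,c_j+\delta]$ under $\Lambda\pi$ contains $[0,d+1]$. Take $\xi_k=c_k$ and choose preimages successively. ∎

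**3. Construction of the hard problems.** The variables will be $x=(z,v_1,\dots,v_{p-1},u_1,\dots,u_{p-1})$, where $z$ and the $v_j$ are vectors of equal dimension and the $u_j$ are scalars. The constraints are always
$$z^Tz=1,\qquad u_j=v_j^Tz,\quad j=1,\dots,p-1.\tag{4}$$
Every feasible point is regular. Let $x^*$ be the point whose first coordinate $z_0$ is 1 and whose other coordinates are zero. Norms in this section are Euclidean.

The reason for choosing (4) is that, on the feasible set,
$$|v_j-t_jz|^2=|v_j|^2-2t_ju_j+t_j^2\tag{5}$$
for any linear function $t_j$ of $x$. The right side is quadratic. Thus one constraint lets a quadratic objective control the products of $t_j$ with *all* the coordinates of $z$.

THEOREM 2 (Reduction). *Let $\kappa\ge2$ and $p>\kappa$, and put $k=\lfloor(p-1)/\kappa\rfloor$ and $K=k(\kappa-1)$. Let $\Phi$ be a formula with $\sigma$ atoms in $K$ variables over $\{1,\dots,d\}$. In time polynomial in $\sigma,p,d$ one can construct a rational quadratic form $f$ in*
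$$n=O\big(p(\sigma+p)^2d\big)$$
*variables such that the following hold for the constraints* (4).

(a) *The point $x^*$ satisfies* (1), *with zero multipliers and nullity $\kappa$.*

(b) *If $\Phi$ is unsatisfiable, the global minima are exactly $x^*$ and $-x^*$.*

(c) *If $\Phi$ is satisfiable, $x^*$ is not a local minimum.*

*Proof.* Index the variables of $\Phi$ as $\xi_{jl}$, with $1\le j\le k$ and $1\le l\le\kappa-1$. Take $V,S,\delta,\Lambda$ from §2. Write $z=(z_0,\alpha,y)$, where $\alpha=(\alpha_0,\dots,\alpha_{\kappa-1})$.

(i) *The coordinates $y$.* We shall represent $\xi_{jl}$ as a ratio $a_{jl}/b_j$ of two coordinates of $z$, beginning with $b_1=\alpha_0$ and $a_{1l}=\alpha_l$.

For a factor $M_s=M_s^0+\xi_{jl}M_s^1$, put $\widehat M_s=b_jM_s^0+a_{jl}M_s^1$. The *chain* of a product consists of new vectors of coordinates $y^{(1)},y^{(2)},\dots$, one for each factor, together with the equations
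$$y^{(1)}=\epsilon\widehat M_1,\qquad y^{(s)}=\epsilon\widehat M_s\,y^{(s-1)}\quad(s\ge2).\tag{6}$$
The number $\epsilon>0$ is fixed in step (ii). The last vector is a scalar, called the *output*. The *companion chain* is defined in the same way, with each $\widehat M_s$ replaced by the scalar $b_j$ belonging to that factor.

Introduce the following chains, in this order.

- For $j=1,\dots,k-1$, take for each $l$ the chain of length $d$ for $\Lambda\pi(\xi_{jl})$, with output $a_{j+1,l}$. Take also their common companion, with output $b_{j+1}$.
- Take the chain for $V$, with output $A$, and its companion, with output $B$.
- For each $l$, take the chain with $S+1$ scalar factors $\xi_{kl}$, with output $E_l$.

Let $y$ consist of all the new coordinates. There are $O((\sigma+p)^2d)$ of them, which gives the bound on $n$.

The equations (6) are triangular, so they have a unique solution $y=Y(\alpha)$. Each coordinate of $Y$ is a homogeneous polynomial of positive degree. On this solution,
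$$b_{j+1}=(\epsilon b_j)^d,\qquad a_{j+1,l}=\epsilon^d\Lambda\prod_{c=1}^d(a_{jl}-cb_j),\qquad E_l=(\epsilon a_{kl})^{S+1}.\tag{7}$$
In particular $a_{jl}$ and $b_j$ have degree $d^{j-1}$. Write $A^0,B^0,E_l^0$ for the corresponding coordinates of $Y(\alpha)$. Then $B^0$ is a positive multiple of $\alpha_0^e$ for some $e$ with $2\le e\le Sd^{k-1}$. The degree of $A^0$ is also $e$, and that of $E_l^0$ is $(S+1)d^{k-1}>e$. For $\alpha_0\ne0$, the ratios $\xi_{jl}=a_{jl}/b_j$ satisfy
$$\xi_{j+1,l}=\Lambda\pi(\xi_{jl}),\qquad A^0=B^0V(\xi).\tag{8}$$

(ii) *The objective.* The equations (6) are too numerous to be constraints, so they are placed in the objective. List the $k\kappa$ coordinates $b_j,a_{jl}$ as $t_1,\dots,t_{k\kappa}$, and set $t_j=0$ for $k\kappa<j\le p-1$. Every quadratic term in (6) is a multiple of some $t_j$ times a coordinate of $y$. Hence (6) can be written
$$y=\epsilon Q(\alpha,y),\qquad Q(\alpha,y)=W(\alpha,y,t_1z,\dots,t_{p-1}z).$$
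Here $W(\alpha,y,v_1,\dots,v_{p-1})$ is a rational linear map. It involves neither $\epsilon$ nor the components of the $v_j$ in the position of $z_0$. Choose a rational $\epsilon>0$ with $\epsilon\|W\|\le\frac1{10}$, using the sum of the absolute values of the entries to bound $\|W\|$.

Define the residual vector $r=(r_0,\dots,r_{p-1})$ by
$$r_0=y-\epsilon W(\alpha,y,v),\qquad r_j=v_j-t_jz\quad(j\ge1),$$
and put
$$f=40\Big[|r_0|^2+\sum_{j=1}^{p-1}\big(|v_j|^2-2t_ju_j+t_j^2\big)+A^2+\sum_lE_l^2\Big]-B^2.$$
This is a quadratic form, computable in polynomial time. By (5), on the feasible set
$$f=40\Big[|r|^2+A^2+\sum_lE_l^2\Big]-B^2.\tag{9}$$

(iii) *An error estimate.* We claim that every feasible point satisfies
$$|y-Y(\alpha)|\le3|r|.\tag{10}$$
Write $\zeta=(\alpha,y)$. The nonzero $t_j$ are distinct coordinates of $\zeta$, so the map $\zeta\mapsto(t_1\zeta,\dots,t_{p-1}\zeta)$ has Lipschitz constant 4 on the ball $|\zeta|\le2$. Thus $\epsilon Q$ has Lipschitz constant $\frac12$ there.

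Since $Q(0)=0$, for $|\alpha|\le1$ the map $y\mapsto\epsilon Q(\alpha,y)$ is a contraction of the unit ball into itself. Its fixed point is $Y(\alpha)$, so $|Y(\alpha)|\le1$. A feasible point has $|\zeta|\le1$, and therefore
$$\tfrac12|y-Y(\alpha)|\le|y-\epsilon Q(\alpha,y)|\le|r_0|+\tfrac1{10}|r|\le\tfrac{11}{10}|r|.$$
This proves (10).

(iv) *Proof of* (a). The form $f$ does not involve $z_0$. Hence $f(x^*)=0$ and $\nabla f(x^*)=0$.

Near $x^*$ the feasible set has coordinates $(\alpha,y,v)$. We show that $(\alpha,r)$ are also local coordinates. Consider a tangent vector with $\dot\alpha=0$ and $\dot r=0$. Then $\dot v_j=\dot t_j(1,0,\dots,0)^T$, a vector which $W$ ignores. So $\dot y=\epsilon W(0,\dot y,0)$, which forces $\dot y=0$. It follows that $\dot t=0$ and $\dot v=0$. The two lists of coordinates have equal length, so the inverse function theorem applies.

The polynomials $A^0,B^0,E_l^0$ have degree at least two. By (10), the linear parts of $A,B,E_l$ in the coordinates $(\alpha,r)$ depend only on $r$ and are bounded by $3|r|$. The quadratic part of (9) therefore depends only on $r$ and is at least $31|r|^2$. It is positive semidefinite with nullity $\kappa$.

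(v) *Proof of* (b). By Lemma 1(a) and (8), $|A^0|\ge|B^0|$ when $\alpha_0\neq0$, and by continuity for all $\alpha$. At a feasible point, (10) now gives $|B|\le|A|+6|r|$, so $B^2\le37(A^2+|r|^2)$. Hence
$$f\ge3(|r|^2+A^2)+40\sum_lE_l^2\ge0.$$

Suppose $f=0$. Then $r=0$, $y=Y(\alpha)$, and $A=B=E_l=0$. From $B=0$ we get $\alpha_0=0$. By (7), $E_l$ is then a nonzero multiple of a power of $\alpha_l$. Thus $\alpha=0$, and in turn $y,v,u$ vanish. The point is $\pm x^*$.

(vi) *Proof of* (c). Let $(c_{jl})$ satisfy $\Phi$. Apply Lemma 2 for each $l$ to obtain numbers $\xi_{jl}$. By Lemma 1(b), $0\le V(\xi)\le\frac18$. For small $\theta$, define
$$\alpha=\theta(1,\xi_{11},\dots,\xi_{1,\kappa-1}),\quad y=Y(\alpha),\quad z_0=\sqrt{1-|\alpha|^2-|y|^2},\quad v_j=t_jz,\quad u_j=t_j.$$
This is a feasible arc through $x^*$ on which $r=0$. For $\theta\ne0$, (8) shows that the ratios $a_{jl}/b_j$ are the chosen $\xi_{jl}$. Consequently
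$$f=\big(40V(\xi)^2-1\big)(B^0)^2+40\sum_l(E_l^0)^2=-\gamma\theta^{2e}+O(\theta^{2e+2})$$
with $\gamma>0$. So $f$ is negative at feasible points arbitrarily close to $x^*$. ∎

**4. Lower bounds for nullity at least two.** We use two standard hypotheses [9]. The *exponential time hypothesis* (ETH) asserts that, for some $\delta_0>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\delta_0\nu})$. The *strong* hypothesis (SETH) implies that for no $\delta_1>0$ can CNF satisfiability be decided in time $2^{(1-\delta_1)\nu}$ times a polynomial in the formula length.

The class W[SAT] contains every level W[$t$] of the W-hierarchy. Its defining problem asks whether a Boolean formula has a satisfying assignment with a given number of true variables, this number being the parameter [6].

THEOREM 3 (Lower bounds). *Fix $\kappa\ge2$. The following hold for Problem* R($\kappa$), *even when it is restricted to the problems of Theorem* 2.

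(a) *It is* coNP-*hard.*

(b) *Its complement is* W[SAT]-*hard with parameter $p$.*

(c) *Under* ETH *there is $\beta>0$ such that, for every sufficiently large fixed $p$, it cannot be solved in time $O(L^{\beta p})$.*

(d) *Under* SETH, *for every $c\ge1$ there is $c'$ such that, for every fixed $p$ with $(1-1/\kappa)p\ge c'$, it cannot be solved in time*
$$O\big(n^{(1-1/\kappa)p-c'}L^c\big).$$

*Proof.* (a) A CNF formula in $\nu$ variables is a formula in the sense of §2, with $d=2$. Apply Theorem 2 with $p=\nu\kappa+1$. Unused variables do no harm.

(b) Take a Boolean formula in $X_1,\dots,X_d$, with negations moved to the variables, and a target weight $K_0$. Let $\xi_1,\dots,\xi_{K_0}$ name the true variables. Replace $X_a$ by $\bigvee_i(\xi_i=a)$ and its negation by $\bigwedge_i(\xi_i\ne a)$. Add the conditions $(\xi_i\ne a)\vee(\xi_{i'}\ne a)$ for all $a$ and all $i<i'$. The new formula is satisfiable exactly when the old one has a satisfying assignment of weight $K_0$. Apply Theorem 2 with $p=K_0\kappa+1$.

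For (c) and (d) we group variables into blocks, as in [13]. Fix $p$, and note that
$$K\ge(1-1/\kappa)p-(\kappa-1).\tag{11}$$
Divide the $\nu$ variables of a CNF formula into $K$ blocks of size at most $\lceil\nu/K\rceil$. Encode each block by one variable with $d=2^{\lceil\nu/K\rceil}$ values. Each literal becomes one atom.

Write $O^*$ for a bound that omits factors polynomial in the length of the CNF formula. Theorem 2 gives $n=O^*(d)$. Both $L$ and the construction time are $O^*(d^{c_0})$ for an absolute constant $c_0\ge1$.

(c) Put $\beta=\delta_0/(8c_0)$ and let $p\ge\max(4\kappa,1/\beta)$. Then $K\ge p/4$. An algorithm with the stated running time would decide 3-CNF satisfiability in time $O^*(d^{c_0\beta p})=O^*(2^{\delta_0\nu/2})$, contrary to ETH.

(d) Put $c'=\kappa+cc_0$. By (11), an algorithm with the stated running time would decide CNF satisfiability in time
$$O^*\big(d^{(1-1/\kappa)p-c'+cc_0}\big)=O^*(d^{K-1})=O^*\big(2^{(1-1/K)\nu}\big),$$
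including the time for the construction. This contradicts SETH. ∎

Unless NP = coNP, part (a) rules out any necessary and sufficient optimality condition at nullity two whose certificates have polynomial size and can be checked in polynomial time. This part is close in spirit to the work of Plaisted [15] and of Perrucci and Sabia [14], who encode satisfiability in univariate polynomials of exponential degree. Parts (b)–(d) depend on (5), which allows arbitrarily many multiplications with a fixed number of constraints.

COROLLARY (Few quadratic equations). *Real solvability of $p$ rational quadratic equations in $n$ variables is* W[SAT]-*hard with parameter $p$. Under* ETH *it requires time $L^{\Omega(p)}$. Under* SETH, *for any $\varepsilon\in(0,1)$ and $c\ge1$, it cannot be decided in time $O(n^{(1-\varepsilon)p}L^c)$ for any sufficiently large fixed $p$.*

*Proof.* To the constraints of a problem from Theorem 2, append $f+\lambda_1^2=0$ and $\lambda_1\lambda_2=1$, with two new variables. This system is solvable exactly when $f$ takes a negative feasible value, that is, when $\Phi$ is satisfiable. Now apply Theorem 3, taking $\kappa>1/\varepsilon$ for the last assertion. ∎

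By the same system and [8], the problems of Theorem 2 can be decided in time $L^{O(p)}$. For those problems, Theorem 3(c) is therefore sharp up to the constant in the exponent. As $\kappa$ increases, the exponent in (d) approaches that of $2^p\binom np$, the generic number of complex Lagrange points [12]. We do not claim that the factor $1-1/\kappa$ is optimal.

**5. Nullity one.** The factor $1-1/\kappa$ vanishes at $\kappa=1$, and in this case no search is needed. PosSLP is the problem of deciding whether an integer, computed from 1 by a given sequence of additions, subtractions and multiplications, is positive [2]. The proof below combines Newton's method with a separation bound. This technique is used for numerical sign problems in [2], [16], and for zero testing of algebraic series in [3].

THEOREM 4 (Nullity one). *Problem* R(1) *can be solved with a number of exact rational arithmetic operations and comparisons that is polynomial in $L$. It is equivalent to* PosSLP *under polynomial time Turing reductions.*

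*Proof.* (i) *Reduction to a power series.* Translate $x^*$ to the origin and replace $f$ by $\mathcal L-\mathcal L(0)$. Then $f$ is a quadratic form and the multipliers are zero. Let $\eta\in T$ span the null space, and renumber the variables so that $\eta_1\ne0$. The case $n=1$ is trivial, so let $n\ge2$.

Consider the $N=n-1+p$ equations, each of degree at most two,
$$h(x)=0,\qquad \frac{\partial f}{\partial x_i}+\sum_jw_j\frac{\partial h_j}{\partial x_i}=0\quad(i=2,\dots,n),\tag{12}$$
in the unknowns $\omega=(x_2,\dots,x_n,w)$, with $x_1$ as a parameter. Because $\eta_1\neq0$, the Jacobian of $h$ at the origin keeps full row rank when its first column is deleted. Also $f$ is positive definite on $T\cap\{x_1=0\}$. These two facts make the Jacobian of (12) with respect to $\omega$ invertible at the origin.

In local coordinates on the feasible set that include $x_1$, the function $f$ is strictly convex in the remaining coordinates. The solution of (12) therefore minimizes $f$ locally on each slice $x_1=\text{constant}$. It follows that the origin is a local minimum exactly when $f\ge0$ along this solution for all small $x_1$.

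Multiplying (12) by the inverse Jacobian at the origin gives $\omega=x_1b+q(x_1,\omega)$, where $b$ is a vector and $q$ is a vector of quadratic forms. Let $\Delta$ be a common denominator for the coefficients of $b,q,f$. Substitute $\Delta^2\tau$ for $x_1$ and $\Delta\omega$ for $\omega$. After renaming coefficients, we have
$$\omega=\tau b+q(\tau,\omega),\qquad f=\psi(\tau,\omega),\tag{13}$$
where $b,q,\psi$ have integer coefficients. Iterating (13) shows that the solution $\omega(\tau)$ with $\omega(0)=0$ has integer Taylor coefficients. So does $\varphi(\tau)=\psi(\tau,\omega(\tau))$. We must decide whether $\varphi\ge0$ near zero.

(ii) *Separation.* Suppose $\varphi\not\equiv0$, and let $\mu$ be its order of vanishing. Then the origin is an isolated complex solution, of multiplicity $\mu$, of the $N$ equations for $\omega$ together with $\psi=0$. The multiplicity of an isolated solution of a square polynomial system is at most the product of the degrees [7, §12.3]. Hence $\mu\le D:=2^{N+1}$.

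Use maximum norms. Let $H\ge2$ be an integer bounding the sum of the absolute values of all coefficients of $b,q,\psi$, and put $\rho=1/(8H^2)$. For complex $|\tau|\le\rho$, the map $\omega\mapsto\tau b+q(\tau,\omega)$ sends the ball $|\omega|\le1/(4H)$ into itself, with Lipschitz constant $\frac12$. Thus $\omega(\tau)$ is holomorphic on this disc, with $|\omega(\tau)|\le2H|\tau|$ and $|\varphi(\tau)|\le1$. By Cauchy's estimate, the $j$th Taylor coefficient of $\varphi$ has absolute value at most $\rho^{-j}$.

Compute $\tau_0=\rho^{2D}$ by $N+2$ squarings. At $\tau=\pm\tau_0$, the terms of $\varphi$ beyond the leading one have total absolute value at most
$$2(\tau_0/\rho)^{\mu+1}\le2\rho^{D-1}\tau_0^\mu\le\tfrac12\tau_0^\mu.$$
The leading coefficient is a nonzero integer. So either $\varphi\equiv0$, or each of $\varphi(\pm\tau_0)$ has the sign of the leading term at that point and absolute value at least $\tau_0^D/2$.

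(iii) *Evaluation.* For $\tau=\pm\tau_0$, apply Newton's method to $\omega-\tau b-q(\tau,\omega)=0$, starting from $\omega_0=0$. Put $e_i=|\omega_i-\omega(\tau)|$. On the ball $|\omega|\le1/(4H)$, the inverse Jacobian has norm at most 2. Since the equations are quadratic, $e_{i+1}\le2He_i^2$ whenever $\omega_i$ is in this ball.

We have $2He_0\le4H^2\tau_0\le\tau_0^{1/2}$. By induction the errors decrease, the iterates satisfy $|\omega_i|\le2e_0\le1/(4H)$, and
$$2He_i\le\tau_0^{2^{i-1}}.$$
After $N+3$ steps,
$$|\psi(\tau,\omega_{N+3})-\varphi(\tau)|\le\tfrac12e_{N+3}\le\tau_0^{2D}<\tfrac14\tau_0^D.$$
Therefore the origin is a local minimum exactly when
$$\psi(\tau,\omega_{N+3})>-\tfrac14\tau_0^D\qquad\text{for both }\tau=\tau_0\text{ and }\tau=-\tau_0.$$

This test uses polynomially many arithmetic operations and comparisons. If each numerator and denominator is stored as a straight-line program, every comparison can be made by calls to PosSLP.

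(iv) *The converse reduction.* Given a straight-line program for an integer $a$, extend it to compute $2a-1$. Take one free variable $\theta$ and represent the constant 1 by the pair $(\theta,\theta)$. For each operation on operands represented by $(P,R)$ and $(P',R')$, introduce a pair of new variables. Constrain it to equal $(PP',RR')$ for a multiplication, and $(PR'\pm P'R,\,RR')$ for an addition or subtraction.

These constraints are quadratic and triangular. The origin is regular, and the feasible set is a curve with parameter $\theta$. By induction, an operation with value $g$ is represented by $(g\theta^e,\theta^e)$ for some $e\ge2$. Let $f$ be the product of the two variables of the last pair. On the feasible curve, $f=(2a-1)\theta^{2e}$. The origin satisfies (1) with nullity one, and it is a local minimum exactly when $a>0$. ∎

The numbers in this algorithm can have exponentially many digits. Theorem 4 gives polynomial time in the bit model if and only if PosSLP has a polynomial time algorithm.

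**6. Examples.** In Example 1 the feasible set is a curve on which $f=cx_1^{2^n}$. The origin is a local minimum exactly when $c\ge0$. Although the first informative derivative has order $2^n$, the test of Theorem 4 needs only $2n+1$ Newton steps at each of two points.

In Example 2, suppose $b_1\ne0$ and put $\xi_j=a_j/b_j$. Then $\xi_{j+1}=\xi_j^2-2$ and $f=b_1^{2^k}(\xi_k^2-c)$. When $b_1=0$ we have $f=a_1^{2^k}$. Thus the origin is a minimum for $c\le0$.

For $0<c<4$, descent requires $|\xi_1|\le2$. Writing $\xi_1=2\cos\theta$ gives $\xi_k=2\cos(2^{k-1}\theta)$, so $f$ is negative on exactly $2^{k-1}$ disjoint intervals of slopes $\xi_1$. Here each pair of constraints doubles the number of intervals. In Theorem 2 with $\kappa=2$, each pair multiplies it by $d$, and the formula $\Phi$ determines which intervals contain a direction of descent.
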